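# Self-Distillation Attains the Sharp Low-Degree Threshold in Noisy Gaussian Mixtures with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation (SD) retrains a classifier on pseudo-labels built from its own predictions. It removes label noise on isotropic Gaussian mixtures, where the class direction is also the top principal component. We study two Gaussian classes in dimension $N$ with unknown means and unknown common covariance, at fixed separation and class prior. Labels are flipped with probability $(1-\varepsilon)/2$, where $\varepsilon\to0$.

We find an explicit sample threshold $M_*$. It is of order $N\varepsilon^{-4/3}$ for balanced classes when $\varepsilon\gg N^{-3/4}$, and of order $N\varepsilon^{-1}$ for imbalanced classes when $\varepsilon\gg N^{-1/2}$. With $(1+\delta)M_*$ samples, SD with suitably designed pseudo-labels reaches the Bayes error for every covariance. With $(1-\delta)M_*$ samples, on an explicit prior, no low-degree polynomial estimator correlates with the Bayes direction. Ordinary SD with a least-squares student, a finite-temperature sigmoid and a fixed bias needs only $O(M_*)$ samples, with soft labels or with hard labels sampled from them. Linear SD needs order $N\varepsilon^{-2}$ samples in the worst case, however many stages it uses.

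## 1 Introduction

In knowledge distillation, a student model is fitted to the outputs of a teacher [1]. In self-distillation, the two models have the same form and the same training set [2]. The student receives no new data, so any gain must come from structure that the first fit left unused.

Takanami, Takahashi and Sakata [3] examined multi-stage SD on an isotropic Gaussian mixture with flipped labels, using the replica method. They attribute the gain mainly to denoising, find it largest at intermediate sample sizes, and recommend fixing the bias under class imbalance. They leave open what happens for anisotropic data, and which pseudo-labels are best.

Isotropy makes the problem special. The class direction is the top principal component, so even a linear iteration finds it. Their Result 2 and its extension give a transition at $M/N=\Delta^2$ that does not involve the noise rate, where $M$ is the sample size and $\Delta$ the feature variance. When the covariance is unknown, second moments of the features no longer identify the class direction. We ask whether SD still helps in that case, and how it compares with other efficient methods.

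We answer both questions for strong label noise. The flip probability is $(1-\varepsilon)/2$, and the separation and class prior are fixed. We assume $N^{-3/4}\ll\varepsilon\ll1$ for balanced classes and $N^{-1/2}\ll\varepsilon\ll1$ for imbalanced classes. We prove the following.

1. There is an explicit ratio $\alpha_*$ such that SD with a designed pseudo-label reaches the Bayes error when $M/N\ge(1+\delta)\alpha_*$. For balanced classes, $\alpha_*=(2/9)^{1/3}(1+\Delta)^2\varepsilon^{-4/3}$. For imbalanced classes, $\alpha_*\asymp\varepsilon^{-1}$ (Section 4).

2. When $M/N\le(1-\delta)\alpha_*$, low-degree polynomial estimators have vanishing correlation with the Bayes direction on an explicit prior. The degree may be a small power of $N$ when $\varepsilon$ is a power of $N$ in the range above. The two bounds match, including the constant (Section 4).

3. Linear SD needs $M/N\gtrsim\varepsilon^{-2}$ in the worst case, like the undistilled model. Passing the teacher's logit through a sigmoid of any fixed finite temperature, with a fixed bias, lowers this to $O(\alpha_*)$. Hard labels sampled from the sigmoid suffice (Section 5).

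4. We identify the drift that the stages accumulate. It explains both exponents, and why imbalance makes denoising easier (Section 6).

## 2 Related Work

**Theory of self-distillation.** Das et al. [4] prove gains from retraining on hard labels. Javanmard et al. [5] derive the optimal combination of predictions and noisy labels for a message-passing form of retraining, with isotropic features. Cui and Lu [6] characterize two-stage empirical risk minimization on reused data. Lecoiu et al. [7] show that SD is optimal among spectral shrinkage estimators. To our knowledge, no earlier work determines the sample cost of label noise when the covariance is unknown and computation is restricted.

**Mixtures with unknown covariance.** The closest work is by Davis, Díaz and Wang [8], who cluster a balanced mixture without labels. Their efficient method uses about $N^2$ samples, and they conjecture that this is necessary. They also analyze an iteration from a start of constant accuracy, and we use their canonical coordinates. Our start has vanishing accuracy, and our threshold interpolates between $N$ and $N^2$. See [9] for the scale $N^{k/2}$ in finding a non-Gaussian direction, and [10] for a tradeoff between label quality and computation in sparse detection.

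**Message passing and weak starts.** Our threshold is a tangency condition of the kind found by Montanari and Richard [11] for tensor PCA with side information. Polynomial drifts from a weak start are studied for online SGD in [12]. Our proofs use Bolthausen's conditioning [13], the trace-free and divergence-free design of orthogonal message passing [14], and an auxiliary run decoupled from the signal, as in [15].

**Low-degree estimation.** We start from the cumulant bound of Schramm and Wein [16]. Sharp thresholds and the dominance of trees appear in [17], and comparisons with message passing at growing degree in [18, 19]. In our model the noise covariance depends on the hidden direction. A direct use of [16] then loses a constant factor per degree, and Appendix D removes this loss.

## 3 Notations and Problem Setup

Constants $c,C>0$ may change from line to line and depend only on the fixed parameters. We write $G$ for a standard normal variable independent of everything else, and $\mathrm{He}_j$ for the monic Hermite polynomials.

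### 3.1 Gaussian mixture with unknown covariance

True labels $y^{\rm true}_\mu\in\{\pm1\}$, for $\mu=1,\dots,M$, are independent and equal $+1$ with probability $\rho\in(0,1/2]$. The features are
$$x_\mu\sim\mathcal N(x_0+y^{\rm true}_\mu v,\ \Sigma),\qquad v^\top\Sigma^{-1}v\to1/\Delta .$$
The vectors $x_0,v\in\mathbb R^N$ and the matrix $\Sigma\succ0$ are unknown and otherwise arbitrary. We call $(x_0,v,\Sigma)$ an instance. The observed label $y_\mu$ is the true label, flipped independently with probability $\theta$. Put
$$\varepsilon=1-2\theta,\qquad \alpha=M/N,\qquad k=\begin{cases}3,&\rho<1/2,\\4,&\rho=1/2.\end{cases}$$
Throughout, $\rho$ and $\Delta\in(0,\infty)$ are fixed, $N\to\infty$, and
$$N^{-(k-1)/4}\ll\varepsilon\ll1. \tag{1}$$

An invertible affine map brings the features to the **canonical form**
$$x=(s,z),\qquad s=a\eta+\sqrt{1-a^2}\,G,\qquad z\sim\mathcal N(0,I_{N-1}).$$
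Here $\eta$ is the true label standardized to mean 0 and variance 1, and $z$ is independent of $(s,y)$. Also $a^{-2}\to1+\Delta/(4\rho(1-\rho))$. We use $a$ for its limit as well, which affects only factors $1+o(1)$.

The first $k-1$ moments of $s$ are those of $G$. The relevant signal parameters are the label correlation $\ell$ and the $k$-th cumulant $\kappa$ of $s$:
$$\ell=\mathbb E[sy]=2a\varepsilon\sqrt{\rho(1-\rho)},\qquad 
\kappa=\begin{cases}a^3(1-2\rho)/\sqrt{\rho(1-\rho)},&k=3,\\-2a^4,&k=4.\end{cases}$$

### 3.2 Multi-stage self-distillation models

The stage-$t$ student $(w^t,B^t)$ minimizes $\sum_\mu(y^t_\mu-w\cdot x_\mu-B)^2$, starting from $y^0=y$. Let $f^t$ be its vector of fitted values. The map $\mathrm{std}$ shifts and scales a vector to sample mean 0 and sample variance 1. We consider three rules for the next targets.

**Linear SD.** The targets $y^{t+1}$ are a linear combination of $\mathbf 1$, $f^t$ and $y$. For this rule we also allow any ridge penalty at each stage. It includes the linear model of [3].

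**Sigmoid SD.** Fix $\beta\in(0,\infty)$, and set
$$h^t=\mathrm{std}(f^t),\qquad \phi(h)=\frac1{1+e^{-\beta(h-\tau)}},\qquad \tau=\frac{1-2\rho}{2\sqrt{\rho(1-\rho)}} .$$
The targets are either the soft labels $y^{t+1}_\mu=\phi(h^t_\mu)$, or hard labels drawn independently from $\mathrm{Bernoulli}(\phi(h^t_\mu))$. The bias $\tau$ is the same at every stage.

**Cavity SD.** Set
$$h^t=\mathrm{std}\Big(f^t-\frac NM\,y^t\Big),\qquad y^{t+1}_\mu=\sqrt{k-2}\;y_\mu+\chi(h^t_\mu). \tag{2}$$
The logit $h^t$ is the teacher's leave-one-out prediction, with each leverage replaced by $N/M$. The function $\chi$ is bounded and smooth, has bounded derivatives, and satisfies
$$\mathbb E\chi(G)=\mathbb E\chi'(G)=0,\qquad \mathbb E\chi(G)^2=1,\qquad 
c_\chi:=\operatorname{sgn}(\kappa)\frac{\mathbb E[\chi(G)\mathrm{He}_{k-1}(G)]}{\sqrt{(k-1)!}}>0 .$$
One can take $c_\chi$ arbitrarily close to 1. To do so, cut off $\operatorname{sgn}(\kappa)\mathrm{He}_{k-1}$ smoothly, subtract a constant and a multiple of $\tanh$, and normalize.

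Sigmoid SD and cavity SD commute with invertible affine maps of the features. We therefore analyze them in canonical form.

### 3.3 Measure of performance

The **alignment** of a weight vector is $m(w)=\mathrm{Corr}(w\cdot x,s)$ for a test point $x$. In canonical form it equals $w_s/|w|$. If $m\to1$, then thresholding the standardized logit at a constant determined by $(\rho,\Delta)$ gives the Bayes error in the limit. If $m\to0$, no threshold beats the best constant classifier in the limit.

## 4 Precise characterization of the sample threshold

Define $\alpha_*$ by
$$\frac1{\alpha_*}=\min_{q>0}\frac1q\Big(\ell^2+\frac{\kappa^2q^{k-1}}{(k-1)!}\Big)
=(k-1)\Big(\frac{\ell^2}{k-2}\Big)^{\frac{k-2}{k-1}}\Big(\frac{\kappa^2}{(k-1)!}\Big)^{\frac1{k-1}} . \tag{3}$$
Substituting $\ell$ and $\kappa$ gives
$$\alpha_*=\begin{cases}\big(\tfrac29\big)^{1/3}(1+\Delta)^2\,\varepsilon^{-4/3},&\rho=1/2,\\[6pt]
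\dfrac{1}{2\sqrt2\,(1-2\rho)}\Big(1+\dfrac{\Delta}{4\rho(1-\rho)}\Big)^2\varepsilon^{-1},&\rho<1/2.\end{cases}$$
The critical scale of the alignment is $m_*=\varepsilon^{1/(k-1)}$. We have $\alpha_*\asymp m_*^{-2(k-2)}$, and (1) says that $N^{-1/4}\ll m_*\ll1$.

For the lower bounds we use the **whitened instances**
$$x\sim\mathcal N\big(a\eta\,u,\ I-a^2uu^\top\big),\qquad |u|\to1 . \tag{4}$$
Their total covariance is the identity, and their Bayes direction is $u$.

**Theorem 4.1 (Sharp threshold).** Assume (1) and fix $\delta\in(0,1)$.

(i) Let $\alpha\ge(1+\delta)\alpha_*$. There are $\chi$, $T_0$ and $C$, depending only on $(\rho,\Delta,\delta)$, with the following property. Run $T_0$ stages of cavity SD on $\lceil(1+\delta/2)\alpha_*N\rceil$ samples. Use the result as the teacher for $\lceil C\sqrt{\alpha_*}\rceil$ stages of sigmoid SD, with $\beta=1$, on the remaining samples. Then the final alignment tends to 1 in probability, for every sequence of instances.

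(ii) Let $\alpha\le(1-\delta)\alpha_*$. In (4), draw $u$ from $\mathcal N(0,I/N)$ conditioned on $\big||u|^2-1\big|\le N^{-1/4}$. Suppose that
$$1\le D\le\varepsilon^{-1/40},\qquad D=o(Nm_*^4).$$
Let $f(X,y)\in\mathbb R^N$ be a polynomial of degree at most $D$ in the feature matrix $X$, with coefficients depending arbitrarily on the observed labels. Then
$$\big(\mathbb E[f\cdot u]\big)^2\le C\,m_*^2\;\mathbb E|f|^2=o\big(\mathbb E|f|^2\big).$$

Part (i) is proved in Appendix C and part (ii) in Appendix D. If $\varepsilon=N^{-\omega}$ with $0<\omega<(k-1)/4$, part (ii) covers degree $N^c$ for some $c>0$. Failure beyond logarithmic degree is the usual evidence for computational hardness in this framework [16, 17].

**The obstacle is computational.** Exhaustive search succeeds as soon as $\alpha\to\infty$ and $M\varepsilon^2\to\infty$. On half of the sample, choose the direction whose standardized logits are closest in Kolmogorov distance to the law of $s$. By the VC inequality for halfspaces, the law of $ms+\sqrt{1-m^2}\,G$ then approaches that of $s$. Their $k$-th cumulants are $m^k\kappa$ and $\kappa$, so compactness forces $|m|\to1$. The labels of the other half determine the sign.

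**The pseudo-labels that reach the threshold.** Rule (2) does not report a class probability. It removes each sample's influence on its own logit, applies a non-monotone function, and adds the observed label with weight $\sqrt{k-2}$. This agrees with the suggestion in [3] that good labels for a student can differ from good predictions.

## 5 The role of nonlinear pseudo-labels

**Linear SD does not improve the sample scale.** The output of linear SD depends on the data only through the Gram matrix of the columns of $(\mathbf 1,y,X)$. This holds for any number of stages and any hyperparameters chosen from that matrix and $(\rho,\Delta,\theta)$.

**Theorem 5.1.** Assume (1), and let $u$ in (4) be uniform on the unit sphere. Suppose that $M\to\infty$ and $\alpha\varepsilon^2\to0$. Then every estimator that is a function of this Gram matrix has alignment tending to 0 in probability.

The proof is in Appendix E. The scale is tight, because the undistilled least-squares fit already succeeds when $\alpha\varepsilon^2\to\infty$.

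**Any finite temperature gives the optimal exponent.** The next result reuses the whole sample at every stage. The algorithm needs no leave-one-out correction and no knowledge of $\theta$ or $\Delta$.

**Theorem 5.2.** Assume (1) and fix $\beta\in(0,\infty)$. There is $C=C(\rho,\Delta,\beta)$ such that, if $\alpha\ge C\alpha_*$, sigmoid SD satisfies
$$\min_{C\sqrt{\alpha_*}\le t\le N}m(w^t)\to1\quad\text{in probability}$$
for every sequence of instances. This holds for soft labels and for sampled hard labels.

The proof is in Appendix B. In the window $C\alpha_*\le\alpha\ll\varepsilon^{-2}$, the base model is asymptotically useless and its distilled descendant reaches the Bayes error. Thus the gain at intermediate sample sizes observed in [3] becomes as large as possible here.

## 6 Understanding the effect of stages and of the fixed bias

Let $A=\sqrt{(1-\rho)/\rho}$, so that $\eta$ takes the values $A$ and $-1/A$. Let $U$ be an independent uniform variable on $[-1/A,A]$. For a logit $h=b+w_ss+w_z\cdot z$, let $h^U$ be the same expression with $\eta$ replaced by $U$. Define
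$$\Lambda=\mathbb E\phi'(h),\qquad \Gamma=a^2\,\frac{\mathbb E\phi'(h^U)-\mathbb E\phi'(h)}{\Lambda}.$$

**Proposition 6.1 (Drift of one stage).** The population least-squares weights for the targets $\phi(h)$ are
$$\mathbb E[z\,\phi(h)]=\Lambda w_z,\qquad \mathbb E[s\,\phi(h)]=\Lambda(1+\Gamma)\,w_s .$$
If $b=0$, $|w|=1$ and $w_s=m\in(0,1]$, then $\Gamma\ge c\,m^{k-2}$.

The proof is in Appendix A. At small alignment, each stage adds at least $c\,m^{k-1}$. Uniform convergence would bound the sampling loss by $\alpha^{-1/2}$ per stage. Appendix B shows that the loss is only of order $m\alpha^{-1/2}+\varepsilon$, although the data are reused. The base model starts from $m\asymp\varepsilon\sqrt\alpha$, so the drift wins once $\alpha$ is a large multiple of $\alpha_*$.

For imbalanced classes, the leading term of $\Gamma$ is proportional to $m\,(1-2\rho)\,\mathbb E\phi''(G)$. It would vanish for a sigmoid centered at 0. The off-center bias $\tau$ lets the student use the skewness of the mixture, which lowers the exponent from $4/3$ to $1$.

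## 7 Conclusion

We determined the sharp low-degree sample threshold for learning a two-class Gaussian mixture with unknown covariance from labels with noise in the range (1). SD with the pseudo-labels (2), followed by sigmoid SD, attains it. Sigmoid SD alone attains it up to a constant, while linear SD does not improve on the scale $N\varepsilon^{-2}$.

**Limitations:** The lower bound concerns polynomial estimators and does not exclude every polynomial-time algorithm. The sharp constant is derived for $\varepsilon\to0$ with $\rho$ and $\Delta$ fixed. Our students use the squared loss. Theorem 5.2 covers sampled hard labels but not the deterministic limit $\beta=\infty$.

## A Derivation of the drift

We prove Proposition 6.1. Since $A+1/A=1/\sqrt{\rho(1-\rho)}$, every smooth $F$ satisfies the zero-bias identity
$$\mathbb E[\eta F(\eta)]=\sqrt{\rho(1-\rho)}\,\big(F(A)-F(-1/A)\big)=\mathbb EF'(U).$$
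Together with Gaussian integration by parts, this gives $\mathbb E[z\phi(h)]=\Lambda w_z$ and
$$\mathbb E[s\phi(h)]=a^2w_s\,\mathbb E\phi'(h^U)+(1-a^2)w_s\Lambda .$$
These are the two stated identities.

Now take $b=0$ and $|w|=1$. Put $r=am\in(0,1)$ and $\psi(x)=\mathbb E\phi'(x+\sqrt{1-r^2}\,G)$. Then $\Gamma=a^2J(r)/\Lambda$, where
$$J(r)=\mathbb E\psi(rU)-\mathbb E\psi(r\eta).$$

**Positivity.** The function $\psi$ is a logistic density convolved with a Gaussian. It is therefore log-concave, analytic and symmetric about $\tau=(A-1/A)/2$. Moreover, $\log\psi(x)+(x-\tau)^2/(2(1-r^2))$ is convex and symmetric about $\tau$, so it increases with $|x-\tau|$.

Let $x_+=rA$ and $x_-=-r/A$. Then
$$(\tau-x_-)^2-(\tau-x_+)^2=r(1-r)\frac{1-2\rho}{\rho(1-\rho)}\ge0 .$$
Hence $\zeta=\frac12\log\big(\psi(x_+)/\psi(x_-)\big)$ satisfies
$$0\le\zeta\le\frac{r}{4(1+r)}\cdot\frac{1-2\rho}{\rho(1-\rho)}\le\frac{1-2\rho}{2\rho}. \tag{5}$$
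Between $x_-$ and $x_+$, the function $\log\psi$ lies above its chord. It does so strictly, because it is analytic and not affine. Therefore
$$\frac{J(r)}{\sqrt{\psi(x_+)\psi(x_-)}}>\frac{\sinh\zeta}{\zeta}-\cosh\zeta+(1-2\rho)\sinh\zeta .$$
The right side is 0 at $\zeta=0$. For $\zeta>0$, the inequality $e^{2\zeta}\ge1+2\zeta+2\zeta^2$ gives $\coth\zeta-1/\zeta\le\zeta/(1+\zeta)$, which is at most $1-2\rho$ by (5). So the right side is nonnegative, and $J(r)>0$.

**Small $r$.** If $\rho<1/2$, then $\mathbb EU=\tau>0$, and Taylor's formula gives
$$J(r)=r\tau\,\mathbb E[G\phi'(G)]+O(r^2).$$
The coefficient is positive because $\phi'(x)>\phi'(-x)$ for $x>0$. If $\rho=1/2$, then $\mathbb EU=0$ and $\mathbb EU^2=1/3$, so
$$J(r)=-\tfrac13r^2\,\mathbb E[(G^2-1)\phi'(G)]+O(r^3).$$
The expectation is negative because $\phi'$ decreases strictly in $|x|$. Continuity of $J$ now gives $\Gamma\ge cm^{k-2}$ on $(0,1]$. ∎

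## B Analysis of sigmoid self-distillation

This appendix proves Theorem 5.2. Fix $c_0>0$ and suppose that $\alpha\ge c_0\alpha_*$. Put $\gamma=\sqrt{N/M}$ and $\iota=\sqrt{(\log N)/M}$. By (1),
$$\gamma\le Cm_*^{k-2},\qquad \iota=o(\gamma m_*),\qquad \iota=o(\varepsilon). \tag{6}$$

### B.1 A uniform estimate

Let $\bar x=(1,s,z)$, let $\hat{\mathbb E}$ denote the sample average, and let $\hat S=\hat{\mathbb E}[\bar x\bar x^\top]$. The sampling error of one stage with logit $\bar x\cdot\vartheta$ is
$$R(\vartheta)=\hat S^{-1}\hat{\mathbb E}[\bar x\,\phi(\bar x\cdot\vartheta)]-\mathbb E[\bar x\,\phi(\bar x\cdot\vartheta)] .$$

**Lemma B.1.** With probability tending to 1, $\|\hat S-I\|\le C\gamma$, and on $\{|\vartheta|\le2\}$ the map $R$ is bounded by $C\gamma$ and is $C\gamma$-Lipschitz.

*Proof.* The first claim is the standard covariance bound for sub-Gaussian vectors [20, Section 4.6]. Constant targets are fitted exactly, so $R(0)=0$. It remains to bound $\nabla R$.

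For this it suffices to prove $\sup_\vartheta|(\hat{\mathbb E}-\mathbb E)F_\vartheta|\le C\gamma$, where $F_\vartheta=\phi'(\bar x\cdot\vartheta)(\bar x\cdot e)^2$, simultaneously for all $e$ in a $1/4$-net of the sphere.

Since $\phi'$ is bounded and Lipschitz, for every integer $p\ge2$,
$$\mathbb E|F_\vartheta-F_{\vartheta'}|^p\le C^p\,\mathbb E\big[(\bar x\cdot(\vartheta-\vartheta'))^2(\bar x\cdot e)^{2p}\big]\le C^pp!\,|\vartheta-\vartheta'|^2 .$$
By Bernstein's inequality, with probability at least $1-2e^{-n}$,
$$|(\hat{\mathbb E}-\mathbb E)(F_\vartheta-F_{\vartheta'})|\le C\big(|\vartheta-\vartheta'|\sqrt{n/M}+n/M\big).$$
Chain from $\vartheta=0$ through nets of mesh $2^{-j}$, for $1\le j\le\lceil2\log_2(1/\gamma)\rceil$, using $n=CNj$ at level $j$. The total deviation is at most $C\sum_j(2^{-j}\gamma\sqrt j+\gamma^2j)\le C\gamma$.

For the last step, $|\vartheta-\vartheta'|\le\gamma^2$. Since $\|\hat S\|\le2$, at most $2N$ samples have $|\bar x_\mu\cdot(\vartheta-\vartheta')|>\gamma$. The other samples contribute at most $C\gamma$ to $\hat{\mathbb E}|F_\vartheta-F_{\vartheta'}|$. A union bound over sets $I$ of $2N$ samples and over $e$ gives $\sum_{\mu\in I}(\bar x_\mu\cdot e)^2\le CN\log(1/\gamma)$. So the exceptional samples contribute at most $C\gamma^2\log(1/\gamma)\le C\gamma$. The population difference is $O(\gamma^2)$. ∎

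### B.2 Growth from a weak teacher

**Lemma B.2.** There are constants $K$ and $C$, depending only on $(\rho,\Delta,\beta,c_0)$, with the following property. Run sigmoid SD, with soft or sampled labels, from a teacher $w^0$ that is either the least-squares fit to $y$ or independent of the sample. With probability tending to 1, the condition $m(w^0)\ge Km_*$ implies $m(w^t)\ge1-o(1)$ uniformly for $C\sqrt{\alpha_*}\le t\le N$.

*Proof.* We work on the event of Lemma B.1. We also assume $\hat{\mathbb E}|\bar x|^4\le CN^2$, which has probability tending to 1 by Chebyshev's inequality. The constants $C$ below do not depend on $K$.

**Step 1: one stage.** Normalize the weights as $w^t=(m_t,\sqrt{1-m_t^2}\,n_t)$ with $|n_t|=1$. Let $\hat x$ and $\hat V$ be the sample mean and covariance. The standardized logit of a unit vector $w$ has coefficients
$$\vartheta(w)=\frac{(-\hat x\cdot w,\ w)}{\sqrt{w^\top\hat Vw}} .$$
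This map is $C$-Lipschitz and lies within $C\gamma$ of $(0,w)$. On $\{|\vartheta|\le2\}$, the functions $\Lambda$ and $\Gamma$ are bounded and Lipschitz, and $\Lambda\ge c$. Hence $\varkappa(w)=\sqrt{w^\top\hat Vw}/\Lambda(\vartheta(w))$ is bounded and Lipschitz.

Let $L$ be the matrix that sends targets to least-squares weights, so $\|L\|\le CM^{-1/2}$. Put $\xi^t=y^{t+1}-\phi(h^t)$, which is zero for soft labels. Proposition 6.1 gives
$$\varkappa(w^t)Ly^{t+1}=w^t+\Gamma_tm_te_s+r(w^t)+\varkappa(w^t)L\xi^t . \tag{7}$$
Here $e_s$ is the unit vector of the $s$ coordinate, and $r(w)$ is $\varkappa(w)$ times the weight part of $R(\vartheta(w))$. By Lemma B.1, $r$ is bounded by $C\gamma$ and is $C\gamma$-Lipschitz. For $m_t>0$ we have $cm_t^{k-2}-C\gamma\le\Gamma_t\le C$.

Condition on the data and the past. The coordinates of $\xi^t$ are then independent, bounded and centered. We use Hoeffding's inequality and Talagrand's inequality. The latter says that a convex 1-Lipschitz function of such variables has sub-Gaussian deviations from its mean [20, Section 5.2]. With probability $1-O(N^{-2})$ they give
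$$|L\xi^t|\le C\gamma,\qquad |(L\xi^t)_s|\le C\iota .$$
We assume these bounds, and the similar ones below, for all $t\le N$.

As a function of $\Gamma\in[-1/2,C]$, the alignment of $w^t+\Gamma m_te_s$ has derivative of order $m_t(1-m_t^2)$. So (7) implies, for $m_t>0$,
$$m_{t+1}\ge m_t+c_1m_t^{k-1}(1-m_t^2)-C\big(\gamma m_t+\iota+|r_s(w^t)|\big). \tag{8}$$

**Step 2: a run without the signal coordinate.** Run the same algorithm on the features $z$ alone. If labels are sampled, use the same uniform random variables to draw them. Start from the fit of $y$ on $z$ if $w^0$ is the least-squares fit, and from $n_0$ otherwise. Mark this run with tildes, and set $\tilde w^t=(0,\tilde n_t)$ and $d_t=|n_t-\tilde n_t|$.

Let $Z$ be the matrix with rows $z_\mu$, and let $P$ project onto the orthogonal complement of the columns of $(\mathbf 1,Z)$. For any targets $b$,
$$(Lb)_s=\frac{s\cdot Pb}{|Ps|^2},\qquad |Ps|^2=M(1+O(\gamma)), \tag{9}$$
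where $s$ now denotes the vector $(s_\mu)$. Given $(Z,y)$, the $s_\mu$ are independent and sub-Gaussian, with means $O(\varepsilon)$. The auxiliary run does not use them. Hence, by (6), with probability $1-O(N^{-2})$,
$$|(L\phi(\tilde h^t))_s|+|(L\tilde y^{t+1})_s|\le C\varepsilon .$$
In particular $|r_s(\tilde w^t)|\le C\varepsilon$. The Lipschitz bound on $r$ then yields
$$|r_s(w^t)|\le C\varepsilon+C\gamma(d_t+m_t). \tag{10}$$

Deleting the column $s$ changes the $z$ weights by $(Lb)_s$ times the coefficients of the regression of $s$ on $z$. Those coefficients have norm $O(\gamma)$. Therefore $d_0\le Cm_0$ when $0<m_0\le1/2$, and
$$\tilde n_{t+1}\propto\tilde n_t+r_z(\tilde w^t)+\varkappa(\tilde w^t)(L\tilde\xi^t)_z+O(\gamma\varepsilon). \tag{11}$$

**Step 3: the two runs stay close.** Suppose that $Km_*\le m_t\le1/2$. For large $K$, (6) gives $\gamma\le m_t$. Define
$$V_t=n_t-\tilde n_t+r_z(w^t)-r_z(\tilde w^t),\qquad 
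\zeta_t=\big(L[\varkappa(w^t)\xi^t-\varkappa(\tilde w^t)\tilde\xi^t]\big)_z .$$
The vector $V_t$ is determined by the data and the past, and $|V_t|\le(1+C\gamma)d_t+C\gamma m_t$. Normalization is $(1+C\gamma)$-Lipschitz on vectors of norm at least $1-C\gamma$. Comparing (7) with (11) therefore gives
$$d_{t+1}\le(1+C\gamma)|V_t+\zeta_t|+C\gamma m_t .$$

The bracket in $\zeta_t$ has independent, bounded, centered coordinates. Its $\mu$-th variance is at most $C|h^t_\mu-\tilde h^t_\mu|+C|w^t-\tilde w^t|$. The columns $L_\mu$ of $L$ satisfy $\sum_\mu|L_\mu|^4\le CN^2/M^3$. By Cauchy–Schwarz, the conditional mean of $|\zeta_t|^2$ is at most $C\gamma^2(d_t+m_t)$.

The two concentration inequalities now give, with probability $1-O(N^{-2})$,
$$|\zeta_t|^2\le C\gamma^2(d_t+m_t)+C\iota^2,\qquad |V_t\cdot\zeta_t|\le C\iota|V_t| .$$
Using $\gamma\le m_t$ and $\iota\le\gamma m_t$, we obtain
$$d_{t+1}^2\le(1+C\gamma)d_t^2+C\gamma m_t^2 . \tag{12}$$

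**Step 4: induction.** Suppose that $t\le\min(1/\gamma,N)$ and $Km_*\le m_0\le\dots\le m_t\le1/2$. Iterating (12) gives $d_t\le Cm_t$. By (6), (10) and $\varepsilon=m_*^{k-1}$, the error term in (8) is at most
$$C(\varepsilon+\gamma m_t)\le Cm_t^{k-1}/K .$$
For large $K$ we conclude that $m_{t+1}\ge m_t+\frac12c_1m_t^{k-1}$, which continues the induction.

Summing the doubling times shows that $m_t$ exceeds $1/2$ within $C(Km_*)^{-(k-2)}$ stages. This number is $O(\sqrt{\alpha_*})$. By (1) and (6), it is below $\min(1/\gamma,N)$ when $K$ is large.

Once $m_t\ge1/2$, use $|r_s|\le C\gamma$ in (8). This gives $1-m_{t+1}\le(1-c)(1-m_t)+C\gamma$. So the alignment stays above $1/2$, and it is $1-o(1)$ after $\sqrt{\alpha_*}$ further stages. ∎

### B.3 Proof of Theorem 5.2

We have $|\hat{\mathbb E}[\bar xy]|\le C(\varepsilon+\gamma)$ with probability tending to 1. Hence $|Ly|\le C(\varepsilon+\gamma)$ and $|Py|^2=M(1-o(1))$.

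The conditional mean $\mathbb E[s\mid y]$ is affine in $y$, with slope $\ell/\mathrm{Var}(y)\ge\ell$. By (9),
$$(Ly)_s\ge(1-o(1))\ell-C\iota\ge c\varepsilon .$$
Thus $m(w^0)\ge c\varepsilon/(\varepsilon+\gamma)$. If $\alpha\ge C_1\alpha_*$, then $\varepsilon/\gamma\ge c\sqrt{C_1}\,m_*$. For large $C_1$, the start satisfies the condition of Lemma B.2 with $c_0=1$. ∎

## C Analysis of cavity self-distillation

This appendix proves Theorem 4.1(i). Here $M=\lceil(1+\delta/2)\alpha_*N\rceil$ is the size of the first part of the sample. Then $\gamma=\sqrt{N/M}\asymp m_*^{k-2}$, $\varepsilon/\gamma\asymp m_*\to0$ and $M^{-1/2}=o(\varepsilon)$. Define
$$\nu_0=\frac\ell\gamma,\qquad 
\nu_{t+1}=\frac1{\gamma\sqrt{k-1}}\Big(\sqrt{k-2}\,\ell+\frac{c_\chi|\kappa|\,\nu_t^{k-1}}{\sqrt{(k-1)!}}\Big). \tag{13}$$
For each fixed $t$, we have $\nu_t\asymp m_*$.

**Lemma C.1.** For each fixed $t$, with probability tending to 1, $m(w^t)\ge\nu_t/2-C\gamma$. The constant $C$ does not depend on $t$.

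*Proof.* Use the inner product $\langle b,b'\rangle=M^{-1}\sum_\mu b_\mu b'_\mu$ on $\mathbb R^M$, with norm $\|\cdot\|$. Vector remainders are measured in this norm.

Let $\bar s$ be the centered vector $(s_\mu)$, and let $\mathcal H=\{\mathbf 1,\bar s\}^\perp$. The centered fit is the projection of the targets onto $\bar s$, plus their projection $\Pi$ onto a subspace of $\mathcal H$ of dimension $N-1$. Given $(s,y)$, this subspace is uniformly distributed.

On $\mathcal H$, set $W=(\Pi-\gamma^2I)/\gamma$. Then
$$W^2=\frac{1-2\gamma^2}{\gamma}W+(1-\gamma^2)I . \tag{14}$$
Let $q_t$ be the projection of $y^t$ onto $\mathcal H$, and let $g_t=Wq_t$. Rule (2) becomes
$$h^t=\frac{b_t\bar s+g_t}{\|b_t\bar s+g_t\|},\qquad b_t=\frac{(1-\gamma^2)\langle\bar s,y^t\rangle}{\gamma\|\bar s\|^2}.$$

We show by induction that, on an enlarged probability space, there are independent vectors $\xi_0,\dots,\xi_t\sim\mathcal N(0,I_M)$, independent of $(s,y)$, with the following properties for $i,j\le t$.

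- (a) $g_i=\sum_{j\le i}c_{ij}\xi_j+o_P(\varepsilon)$. The random scalars $c_{ij}$ converge in probability to constants, and the limit of $c_{ii}$ is positive.
- (b) $\langle g_i,q_j\rangle=o_P(\varepsilon)$.
- (c) The matrix $(\langle q_i,q_j\rangle)$ converges in probability to a positive definite matrix.
- (d) $b_i/\|q_i\|=\nu_i(1+o_P(1))$.

By (14) and (b), we also have $\langle g_i,g_j\rangle=\langle q_i,q_j\rangle+o_P(1)$.

**The next targets.** Assume (a)–(d) at stage $t$. Then
$$h^t=ms+\sum_{j\le t}c_j\xi_j+o_P(\varepsilon),\qquad m=\nu_t(1+o_P(1)),$$
where the $c_j$ converge and $c_t$ has a positive limit. The Gram matrix of $(s,\xi_0,\dots,\xi_t)$ is $I+O_P(M^{-1/2})$, and $\|h^t\|=1$. So we may take $m^2+\sum_jc_j^2=1$ exactly.

Since $\chi$ is Lipschitz, $y^{t+1}$ equals, up to $o_P(\varepsilon)$, the vector with entries
$$Y=\sqrt{k-2}\,y+\chi(h),\qquad h=ms+\textstyle\sum_jc_j\xi_j .$$
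Its inner products with $\mathbf 1$, $s$, the $\xi_j$, itself and its earlier versions are sample averages over independent rows. The averaged functions are Lipschitz in finitely many bounded parameters, with square-integrable Lipschitz constants. Such averages are within $O_P(M^{-1/2})$ of their means, uniformly in the parameters [21, Example 19.7 and Corollary 19.35]. We may therefore compute the means with $(m,c)$ held fixed.

The first $k-1$ moments of $s$ are Gaussian. Taylor's formula gives $\mathbb E\psi(h)=\mathbb E\psi(G)+O(m^k)$ for every smooth $\psi$ with bounded derivatives. Note that $m^k=o_P(\varepsilon)$. It follows that
$$\mathbb E[\xi_jY]=c_j\,\mathbb E\chi'(h)=O(m^k),\qquad \mathbb EY=O(\varepsilon+m^k),\qquad \mathbb EY^2\to k-1 .$$
The cumulant expansion of $\mathbb E[s\chi(h)]$ gives
$$\mathbb E[sY]=\sqrt{k-2}\,\ell+m\,\mathbb E\chi'(h)+\frac{\kappa\,m^{k-1}}{(k-1)!}\mathbb E\chi^{(k-1)}(G)+O(m^k).$$
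Here $\mathbb E\chi^{(k-1)}(G)=\mathbb E[\chi(G)\mathrm{He}_{k-1}(G)]$. This proves (d) at stage $t+1$, and shows that $\langle g_i,q_{t+1}\rangle=o_P(\varepsilon)$ for $i\le t$.

The limit of $Y$ depends nontrivially on $\xi_t$. The limits of the earlier targets are functions of $(y,\xi_0,\dots,\xi_{t-1})$ only. This proves (c) at stage $t+1$.

**The next fit.** Condition on $(s,y)$ and on $g_i,\xi_i$ for $i\le t$. The space $E=\mathrm{span}(q_i,g_i:i\le t)$ is invariant under $\Pi$, and $\Pi$ is known on it. By rotation invariance, the restriction of $\Pi$ to $\mathcal H\cap E^\perp$ is a uniform projection of rank $N-O(1)$ in dimension $M-O(1)$. Decompose
$$q_{t+1}=\sum_{i\le t}p_iq_i+\sum_{i\le t}p_i'g_i+q^\perp,\qquad q^\perp\perp E .$$
The inner products found above show that the $p_i$ converge, that $p'_i=o_P(\varepsilon)$, and that $\|q^\perp\|$ has a positive limit.

The ratio $\mathsf b=\|\Pi q^\perp\|^2/\|q^\perp\|^2$ has a beta distribution, so $\mathsf b=\gamma^2+O_P(\gamma M^{-1/2})$. Moreover,
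$$Wq^\perp=\frac{\mathsf b-\gamma^2}{\gamma}\,q^\perp+\frac{\sqrt{\mathsf b(1-\mathsf b)}}{\gamma}\,\|q^\perp\|\,e,$$
where $e$ is a uniform unit vector in $\mathcal H$ orthogonal to $E$ and $q^\perp$. That space has bounded codimension in $\mathbb R^M$. So we can write $e=\xi_{t+1}+O_P(M^{-1/2})$, with a standard Gaussian vector $\xi_{t+1}$ independent of the conditioning.

Applying (14) to $Wg_i=W^2q_i$ gives
$$g_{t+1}=\sum_{i\le t}\Big(p_i+\frac{1-2\gamma^2}{\gamma}p'_i\Big)g_i+\frac{\sqrt{\mathsf b(1-\mathsf b)}}{\gamma}\|q^\perp\|\,e+o_P(\varepsilon).$$
This proves (a). It also gives $\langle g_{t+1},q_{t+1}\rangle=o_P(\varepsilon)$, since $e\perp q_{t+1}$. The remaining cases of (b) follow from the symmetry of $W$.

The base case is the same argument with $E=\{0\}$. It uses $\|q_0\|\to1$ and $\langle\bar s,y\rangle=\ell+O_P(M^{-1/2})$.

**Alignment.** The centered fit $\bar f^t$ equals $\gamma(b_t\bar s+g_t)+O_P(\gamma^2)$, and $\langle\bar s,\bar f^t\rangle=\langle\bar s,y^t\rangle$. Therefore
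$$\langle\bar s,\bar f^t\rangle/\|\bar f^t\|=\nu_t(1+o_P(1)).$$
The sample covariance is within $C\gamma$ of $I$, so this ratio is within $C\gamma$ of $m(w^t)$. ∎

**Proof of Theorem 4.1(i).** In (13), write $\sqrt{k-2}\,\ell$ as a sum of $k-2$ equal terms. The arithmetic–geometric mean inequality and (3) give
$$\nu_{t+1}\ge c_\chi^{1/(k-1)}\sqrt{1+\delta/2}\;\nu_t .$$
Choose $\chi$ so that this factor exceeds 1.

Let $K$ be the constant of Lemma B.2 for $c_0=\delta/3$ and $\beta=1$. We have $\nu_0\asymp m_*$ and $\gamma\le Cm_*$. By Lemma C.1, a fixed $T_0$ gives $m(w^{T_0})\ge Km_*$ with probability tending to 1. This teacher is independent of the remaining samples, of which there are at least $c_0\alpha_*N$. Lemma B.2 completes the proof. ∎

## D The low-degree lower bound

This appendix proves Theorem 4.1(ii). An estimator may ignore samples, so take $M=\lfloor(1-\delta)\alpha_*N\rfloor$. For large $N$, the hypotheses give $N\le M\le N^2$ and $D\le N^{1/50}$.

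The observed labels are independent of $u$. We condition on them, and all estimates below are uniform in their values.

### D.1 Reduction to cumulants

For $\Theta\in\mathbb R^{M\times N}$, define symmetric tensors $\mathcal K_{d,i}$ by
$$\frac{\mathbb E[u_i\,e^{\Theta\cdot X}]}{\mathbb E[e^{\Theta\cdot X}]}=\sum_{d\ge0}\frac1{d!}\,\mathcal K_{d,i}\cdot\Theta^{\otimes d}. \tag{15}$$
Multiply by the denominator and compare Taylor coefficients. This shows that
$$\mathbb E[u_if_i]=\sum_{d\le D}\frac1{d!}\,\mathcal K_{d,i}\cdot\mathbb E\nabla^df_i .$$

Given $u$ and the true labels, $X$ is Gaussian with covariance $S_u=I_M\otimes(I-a^2uu^\top)$. Let $F_{d,i}$ be the conditional mean of $\nabla^df_i$. By the Hermite expansion, the conditional mean of $f_i^2$ is $\sum_dF_{d,i}\cdot S_u^{\otimes d}F_{d,i}/d!$. Cauchy–Schwarz then yields
$$\big(\mathbb E[f\cdot u]\big)^2\le\mathbb E|f|^2\ \sum_{d\le D}\sum_i\frac1{d!}\,\mathcal K_{d,i}\cdot\mathbb E\big[(S_u^{-1})^{\otimes d}\big]\mathcal K_{d,i}.$$

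We average over $u$ before taking the operator norm, which preserves the sharp constant. We have $(I-a^2uu^\top)^{-1}\preceq I+Cuu^\top$. For an independent copy $u'$, rotation invariance and $|u|^2\le2$ give
$$\big\|\mathbb E(uu^\top)^{\otimes j}\big\|_F^2=\mathbb E(u\cdot u')^{2j}\le(4j/N)^j .$$
Expanding the tensor power gives $\|\mathbb E(S_u^{-1})^{\otimes d}\|\le(1+C\sqrt{D/N})^D=1+o(1)$. Hence
$$\big(\mathbb E[f\cdot u]\big)^2\le(1+o(1))\,\mathcal S\;\mathbb E|f|^2,\qquad 
\mathcal S=\sum_{d\le D}\sum_i\frac{|\mathcal K_{d,i}|^2}{d!}. \tag{16}$$

### D.2 Diagram expansion

Let $\kappa_j(y)$ be the $j$-th cumulant of $s$ given the observed label $y$, minus that of $G$. Put $\bar\kappa_j=\max_{y=\pm1}|\kappa_j(y)|$.

Conditioning on $y$ changes the law of $\eta$ by $O(\varepsilon)$, and $\mathbb E[s\mid y]=y\ell\,(1+O(\varepsilon))$. Since $\eta$ is bounded,
$$\bar\kappa_1=(1+o(1))\ell,\qquad \bar\kappa_j=O(\varepsilon)\ \ (1<j<k),\qquad \bar\kappa_k=|\kappa|+o(1),\qquad \bar\kappa_j\le(Cj)^j . \tag{17}$$
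Writing $\Theta_\mu$ for the rows of $\Theta$, the left side of (15) equals
$$\frac{\mathbb E[u_i\,e^{V(u)}]}{\mathbb E[e^{V(u)}]},\qquad V(u)=\sum_\mu\sum_{j\ge1}\frac{\kappa_j(y_\mu)}{j!}(u\cdot\Theta_\mu)^j .$$

In this formal series we may replace the prior by the unconditioned law $\mathcal N(0,I/N)$. Indeed, each tensor entry is a polynomial in the moments of $u$ of order at most $D+1$. Its degree is at most $D+1$, and its coefficients have total size at most $(CD)^{CD}$. The discarded event has probability at most $e^{-c\sqrt N}$, so each entry changes by at most $(CD)^{CD}e^{-c\sqrt N}$. There are at most $N^{CD}$ entries. Thus $\sqrt{\mathcal S}$ changes by $e^{-c\sqrt N}=o(m_*)$.

For Gaussian $u$ we apply Wick's formula. Only odd $d=2n-1$ contribute. A **diagram** consists of a partition $\pi$ of $\{1,\dots,d\}$ and a pairing $\Omega$ of $\{0,\dots,d\}$. Its vertices are the root $\{0\}$ and the blocks of $\pi$, and its edges are the $n$ pairs.

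Dividing by $\mathbb Ee^{V}$ removes the components that do not contain the root. So the entry of $\mathcal K_{d,i_0}$ at $(\mu_1,i_1),\dots,(\mu_d,i_d)$ is
$$\sum_{(\pi,\Omega)\text{ connected}}\mathsf A_\pi(\mu_1,\dots,\mu_d)\,\mathsf B_\Omega(i_0,\dots,i_d).$$
The factor $\mathsf A_\pi$ vanishes unless the sample index takes a single value $\mu_B$ on each block $B$. In that case it equals $\prod_B\kappa_{|B|}(y_{\mu_B})$. The factor $\mathsf B_\Omega$ equals $N^{-n}$ if paired coordinate indices agree, and vanishes otherwise.

**Pairings are almost orthogonal.** The inner product $\mathsf B_\Omega\cdot\mathsf B_{\Omega'}$ is $N^{-2n}$ times $N$ raised to the number of cycles of $\Omega\cup\Omega'$. Each row of this Gram matrix sums to
$$N^{-2n}N(N+2)\cdots(N+2n-2)=(1+o(1))N^{-n}.$$
This also bounds its operator norm.

**Partitions are almost orthogonal.** Put $\mathsf x_\pi=M^{|\pi|/2}\prod_B\bar\kappa_{|B|}$. Then
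$$|\mathsf A_\pi\cdot\mathsf A_{\pi'}|\le\mathsf x_\pi\mathsf x_{\pi'}\mathsf G_{\pi\pi'},\qquad 
\mathsf G_{\pi\pi'}=M^{|\pi\vee\pi'|-(|\pi|+|\pi'|)/2}.$$
To sum over $\pi'$, first choose the join $\pi\vee\pi'$ and then partition each of its blocks.

- A block of the join that equals one block $B$ of $\pi$ contributes at most $1+M^{-1/2}D^{|B|}$.
- A block that merges $B_1,\dots,B_l$, with $l\ge2$, contributes at most $M^{-(l-1)/2}D^{\sum_j|B_j|}\le\prod_jM^{-1/4}D^{|B_j|}$.
- Grouping the merged blocks costs at most a factor $D$ for each of them.

Therefore $\sum_{\pi'}\mathsf G_{\pi\pi'}\le\prod_{B\in\pi}(1+2M^{-1/4}D^{|B|+1})$.

Apply the bound for pairings at fixed sample indices. Then apply the bound for partitions at fixed $\Omega$, using $\mathsf x_\pi\mathsf x_{\pi'}\le(\mathsf x_\pi^2+\mathsf x_{\pi'}^2)/2$. The result is
$$\mathcal S\le(1+o(1))\sum_{d\le D}\frac1{d!}\sum_{(\pi,\Omega)\text{ connected}}N^{-(n-|\pi|)}\prod_{B\in\pi}\omega_{|B|}, \tag{18}$$
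where
$$\omega_j=\alpha\,\bar\kappa_j^2\,\big(1+2M^{-1/4}D^{j+1}\big).$$

### D.3 Summation of the diagrams

Let $\mathcal T(x)$ be the sum of the weights in (18) over tree diagrams of any size, with blocks of size at most $D$ and with $\omega_1$ replaced by $x$. Decomposing at the neighbor of the root shows that $\mathcal T(x)$ is the increasing limit of the iteration
$$\mathcal T\mapsto x+\sum_{j=2}^D\frac{\omega_j\,\mathcal T^{\,j-1}}{(j-1)!}$$
started at 0.

A connected diagram has $l=n-|\pi|$ edges outside a spanning tree. Cutting them leaves a tree with $2l$ unpaired indices. Attaching a marked leaf to each unpaired index shows that such trees have total weight $[\zeta^{2l}]\,\mathcal T(\omega_1+\zeta)$. The diagram is recovered by pairing these indices, in at most $(2l-1)!!\le D^l$ ways. The sum in (18) is therefore at most
$$\sum_{l\ge0}(D/N)^l\,[\zeta^{2l}]\,\mathcal T(\omega_1+\zeta)\le\mathcal T\big(\omega_1+\sqrt{D/N}\big).$$

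Let $q_*\asymp m_*^2$ be the minimizer in (3). We claim that, for large $N$,
$$\sqrt{D/N}+\sum_{j=1}^D\frac{\omega_j\,q_*^{\,j-1}}{(j-1)!}\le q_* . \tag{19}$$
Since $D^5=o(M^{1/4})$, we have $\omega_j=(1+o(1))\alpha\bar\kappa_j^2$ for $j\le4$. We bound the terms using (17).

- By (3), the terms $j=1$ and $j=k$ sum to at most $(1-\delta+o(1))q_*$.
- The terms $1<j<k$ are $O(\alpha\varepsilon^2q_*)=O(q_*^2)$.
- For $j>k$ we have $\omega_j\le\alpha(CD)^{4j}$. Since $\alpha q_*^{k-1}=O(q_*)$, these terms sum to $O(D^{20}q_*^2)$. This is $o(q_*)$, because $D^{20}q_*\le C\varepsilon^{2/3-1/2}$.
- The hypothesis $D=o(Nm_*^4)$ gives $\sqrt{D/N}=o(q_*)$.

This proves (19). The iteration is monotone, so it never exceeds $q_*$. Hence $\mathcal S\le(1+o(1))q_*$.

Insert this in (16), and average over the labels using Cauchy–Schwarz. Theorem 4.1(ii) follows. ∎

## E The lower bound for linear self-distillation

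We prove Theorem 5.1. In model (4) with $|u|=1$, we can write $X=su^\top+Z(I-uu^\top)$, where $Z$ is an independent $M\times N$ standard Gaussian matrix. Call this law $\mathbb P$.

Let $\hat s_\mu=\mathbb E[s_\mu\mid y_\mu]=O(\varepsilon)$ and $\varsigma^2=\mathbb E\,\mathrm{Var}(s\mid y)=1-O(\varepsilon^2)$. Let $\mathbb Q$ be the same model, except that $s_\mu\sim\mathcal N(\hat s_\mu,\varsigma^2)$ given $y_\mu$.

**Estimation fails under $\mathbb Q$.** Given $(u,y)$, each row has relative entropy $O(\varepsilon^2)$ with respect to $\mathcal N(0,I)$. So the mutual information between $u$ and the data is $O(M\varepsilon^2)=o(N)$.

For a fixed unit vector $e$, we have $\mathbb E\exp(N(e\cdot u)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality then gives $\frac N4\mathbb E_{\mathbb Q}m^2\le o(N)+\log\sqrt2$ for every estimator. Hence $m\to0$ in $\mathbb Q$-probability.

**Transfer to $\mathbb P$.** Let $P_y$ project onto $\mathrm{span}(\mathbf 1,y)$, which is two-dimensional with probability tending to 1. By rotation invariance of $Z$, the law of the Gram matrix given $(u,y,s)$ depends on $s$ only through
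$$\mathsf T=\Big(P_y(s-\hat s),\ \frac{|(I-P_y)s|^2-M\varsigma^2}{\sqrt M}\Big)\in\mathbb R^3 .$$
This conditional law is the same in both models. In both, $(y,\mathsf T)$ is independent of $u$, and $y$ has the same distribution.

Under $\mathbb P$, the statistic $\mathsf T$ is tight. Indeed, $P_y(s-\hat s)$ has bounded second moment, and $|s-\hat s|^2$ is a sum of independent terms with mean $\varsigma^2$ and bounded variance.

Its density given $y$ is also bounded. To see this, condition on the true labels. The first part of $\mathsf T$ is then a nondegenerate Gaussian. The second part is independent of it, and contains an independent summand $(1-a^2)\chi^2_{M-3}/\sqrt M$, whose density is bounded.

Under $\mathbb Q$, the two parts are an independent centered Gaussian and $\varsigma^2(\chi^2_{M-2}-M)/\sqrt M$. For large $M$, their joint density is bounded below on each compact set.

Consequently, for every radius $R$ and every event $\mathcal A$ determined by $u$ and the Gram matrix,
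$$\mathbb P(\mathcal A)\le\mathbb P(|\mathsf T|>R)+C_R\,\mathbb Q(\mathcal A)+o(1).$$
Take $\mathcal A=\{|m|>c\}$. Letting $N\to\infty$ and then $R\to\infty$ proves the theorem. ∎
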